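\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathrm{Prob}}
\def\K{\mathcal{K}}
\def\U{\mathcal{U}}
\def\Oh{\mathcal{O}}
\def\Id{\mathsf{Id}}
\def\transp{^{\mathrm T}}
\def\HS{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf How Much of the Optimal Basis Survives\\ Finite Precision?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract.\quad}
We determine, up to constant factors, how many indices of the optimal
basis can be changed by a perturbation of relative size $\eta$, for a
feasible Gaussian linear program with $n$ variables and proportionally
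many constraints. The number grows like $(n^2\eta)^{2/3}$ from
$\eta=n^{-2}$ to $\eta=n^{-1}$, remains of order $n^{2/3}$ up to
$\eta=n^{-2/3}$, and grows like $n\sqrt\eta$ afterwards. Consequently,
the condition number for finding all but $k$ indices of the basis drops
from order $n$ to order $n^{2/3}$ as $k$ crosses the scale $n^{2/3}$.}
\end{quote}

\section{Introduction}

Let $A\in\R^{m\times n}$, $b\in\R^m$ and $c\in\R^n$. The triple
$d=(A,b,c)$ specifies the linear program
\begin{equation}\tag{P}
  \min\ c\transp x\qquad\text{s.t.}\quad Ax=b,\quad x\geq0,
\end{equation}
together with its dual
\begin{equation}\tag{D}
  \max\ b\transp y\qquad\text{s.t.}\quad A\transp y\leq c.
\end{equation}

Two condition numbers govern the solution of these problems in finite
precision. Renegar's number $C(d)$~\cite{Renegar} is large when a small
perturbation destroys feasibility, and it controls the computation of
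the optimal value~\cite{Vera}. The number $\K(d)$ of Cheung and
Cucker~\cite{ChC1} is large when a small perturbation destroys the
optimality of the optimal basis, and it controls the computation of that
basis~\cite{ChC2}. For feasible Gaussian data, the expectation of
$\ln\K(d)$ was shown to be $\Oh(n)$ in~\cite{ChC1} and $\Oh(\log n)$
in~\cite{ChC3}.

The number $\K(d)$ makes no distinction between a basis with one wrong
index and a basis with no correct index. It tells us at which precision
the first error can occur, and nothing about lower precisions. This
suggests a question. {\em If the data are known only up to a relative
error $\eta$, how many indices of the optimal basis can be wrong?}
The analysis in~\cite{ChC3} does not extend to this question. It rests on
a formula for $\K(d)$ in terms of $n+1$ square submatrices of the data,
and these cease to be the relevant submatrices after the first pivot.

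We have not found the question in the literature. The smoothed analysis of
stability radii in~\cite{Friedlander} is also concerned with the first
change of the optimizer. Larger changes have been studied in random
combinatorial optimization. Aldous and Percus~\cite{AP} proposed scaling
exponents that relate the excess cost of a near-optimal solution to its
distance from the optimum, and Chatterjee and Ray~\cite{CR} proved
stability when a small part of the input is resampled. In our setting the
perturbation is the worst one of a given norm, and it affects the
constraints as well as the costs.

In this paper we answer the question for the random model
of~\cite{ChC1,ChC3} when $m$ and $n-m$ are both proportional to $n$
(Theorem~\ref{th:main} below). The upper and lower bounds agree up to
constants and hold for all $\eta$ simultaneously. They show three
regimes, and in the middle one the perturbation may grow by a factor
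$n^{1/3}$ while the number of affected indices keeps the same order.

\section{Statement of the Main Result}

We keep the terminology of~\cite{ChC3}. Write $[n]=\{1,\dots,n\}$. An
$m$-subset $B$ of $[n]$ is an {\em optimal basis} of $d$ if the submatrix
$A_B$ with columns in $B$ is invertible, $A_B^{-1}b\geq0$, and
$y=(A_B\transp)^{-1}c_B$ satisfies $A\transp y\leq c$. A triple is
{\em feasible} if both (P) and (D) have feasible points. We denote by $\U$
the set of triples with exactly one optimal basis, and by $B(d)$ this
basis.

Vectors carry the Euclidean norm and matrices the spectral norm. We put
$$
 \|d\|=\left\|\begin{pmatrix}c\transp&0\\ A&b\end{pmatrix}\right\|.
$$
For $d\in\U$, let $\varrho(d)$ be the distance from $d$ to the boundary
of $\U$, and $\rho(d)$ its distance to the triples that are not feasible.
Then $\K(d)=\|d\|/\varrho(d)$ and $C(d)=\|d\|/\rho(d)$.

\begin{definition}
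For $d\in\U$ and $\eta>0$ let
$$
 \nu(d,\eta)=\max\big\{|B(d)\setminus B'|:\ B'\text{ is an optimal basis of
 some $d'$ with }\|d'-d\|\leq\eta\|d\|\big\}.
$$
For $1\leq k\leq\min\{m,n-m\}$, the {\em $k$th condition number} of $d$
is
$$
 \K_k(d)=\frac1{\inf\{\eta>0:\ \nu(d,\eta)\geq k\}}.
$$
\end{definition}

A random vector, matrix or triple is called {\em Gaussian} if its entries
are independent standard normal variables. Our result is expressed by the
function
$$
  \Phi_n(\eta)=n\sqrt\eta+n^{2/3}\min\{1,n\eta\}^{2/3}.
$$
Up to a factor $2$, this function equals
$$
 \begin{cases}
  (n^2\eta)^{2/3}&\text{for }n^{-2}\leq\eta\leq n^{-1},\\
  n^{2/3}&\text{for }n^{-1}\leq\eta\leq n^{-2/3},\\
  n\sqrt\eta&\text{for }n^{-2/3}\leq\eta\leq1.
 \end{cases}
$$

\begin{theorem}\label{th:main}
For all $\alpha\in(0,\frac12]$ and $\varepsilon\in(0,1)$ there is a
constant $L$ with the following property. Let $n\geq L$ and
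$\alpha n\leq m\leq(1-\alpha)n$, and let $d$ be Gaussian conditioned on
$d\in\U$. Then, with probability at least $1-\varepsilon$,
$$
 \frac1L\,\Phi_n(\eta)\leq\nu(d,\eta)\leq L\,\Phi_n(\eta)
 \qquad\text{for all }\eta\in[Ln^{-2},1],
$$
and $n/L\leq C(d)\leq Ln$.
\end{theorem}

From now on $\alpha$ and $\varepsilon$ are fixed, and a {\em constant} is
a positive number depending only on them. We write $u\lesssim v$ if $u$
is at most a constant times $v$, and $u\asymp v$ if
$u\lesssim v\lesssim u$.

\begin{corollary}\label{cor:main}
Let $m$, $n$ and $d$ be as in Theorem~\ref{th:main}.
\begin{description}
\item[(i)] There is a constant $L'$ such that, with probability at least
$1-2\varepsilon$,
$$
 \K_k(d)\asymp
 \begin{cases}
  n^2/k^{3/2}&\text{for all }1\leq k\leq n^{2/3}/L',\\
  n^2/k^{2}&\text{for all }L'n^{2/3}\leq k\leq\min\{m,n-m\}.
 \end{cases}
$$
\item[(ii)] If $k=\lceil n^\tau\rceil$ with $\tau$ fixed, then
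$$
 \lim_{n\to\infty}\frac{\E(\ln\K_k(d)\mid d\in\U)}{\ln n}=
 \begin{cases}
  2-\frac32\tau&\text{for }0\leq\tau<\frac23,\\[2pt]
  2-2\tau&\text{for }\frac23<\tau<1.
 \end{cases}
$$
\end{description}
\end{corollary}

\begin{remark}
The limit in (ii) jumps from $1$ to $\frac23$ at $\tau=\frac23$. To read
this in terms of precision, suppose we know only that an algorithm
returns an optimal basis of some triple within relative distance $2^{-p}$
of $d$. A guarantee of $\Oh(1)$ wrong indices takes $p=2\log_2n+\Oh(1)$
bits. A guarantee of $\Oh(n^{2/3})$ wrong indices takes only
$\frac23\log_2n$ bits, and the next $\frac13\log_2n$ bits improve it by
no more than a constant factor. For a fixed small $\beta$ and large $n$,
a guarantee of $\beta n$ wrong indices takes $2\log_2(1/\beta)+\Oh(1)$
bits, independently of the dimension.
\end{remark}

\begin{remark}
The two terms of $\Phi_n$ come from two different perturbations. The
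first (Lemma~\ref{l:rotate}) changes $k$ indices at cost $k^{3/2}/n^2$,
but it destroys feasibility once its size reaches the order
$1/C(d)\asymp1/n$. The second (Lemma~\ref{l:degenerate}) preserves
feasibility and costs $k^2/n^2$. The upper bound in
Theorem~\ref{th:main} shows that no perturbation does substantially
better than these two.
\end{remark}

\section{Proof of the Main Result}

Throughout, $n$ is assumed to exceed a sufficiently large constant. The
symbols $\eta_0,\eta_1,\dots$ denote sufficiently small constants and
$L_1,L_2,\dots$ sufficiently large ones.

\subsection{Programs as subspaces}

We represent a program by a subspace with two distinguished coordinates,
as is customary in oriented matroid programming~\cite{Bland}. Measuring
perturbations by the motion of a subspace is the point of view taken
in~\cite{AB} for feasibility problems.

Let $g=n+1$, $f=n+2$ and $F=\{g,f\}$. For $Y,Z\in\R^{n+2}$ and an index
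set $J$, we identify the restriction $Y_J$ with its extension by zeros,
and write $\ip YZ_J=\ip{Y_J}{Z_J}$. For $\xi\in\R$ and $\chi>0$ let
$$
 G(d,\xi,\chi)=\begin{pmatrix}c\transp&\xi&\chi\\ A&-b&0\end{pmatrix}
 \in\R^{(m+1)\times(n+2)}.
$$

\begin{definition}
Unit vectors $Y,Z\in\R^{n+2}$ form an {\em $\eta$-pair} for a subspace
$\Lambda$ if $\dist(Y,\Lambda)\leq\eta$,
$\dist(Z,\Lambda^\perp)\leq\eta$, and
$$
 Y_{[n]}\geq0,\quad Z_{[n]}\geq0,\quad Y_g>0,\quad Z_f>0,\quad
 \ip YZ_{[n]}=\ip YZ_F=0.
$$
\end{definition}

Write $G=G(d,\xi,\chi)$ and $\Lambda=\ker G$.

\begin{lemma}\label{l:pairs}
Each pair $(x,y)$ of optimizers of (P) and (D) gives a $0$-pair $(Y,Z)$
for $\Lambda$ in which $Y_{[n]}$ and $Z_{[n]}$ are positive multiples of
$x$ and $c-A\transp y$. Every $0$-pair arises in this way.
\end{lemma}

\begin{proof}
Up to positive factors, the vectors of $\Lambda$ with $Y_g>0$ are the
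vectors $(x,1,-(c\transp x+\xi)/\chi)$ with $Ax=b$. Those of
$\Lambda^\perp$ with $Z_f>0$ are the vectors
$G\transp(1,-y)=(c-A\transp y,\ \xi+b\transp y,\ \chi)$. Since
$\ip YZ=0$, the remaining conditions amount to feasibility and
complementary slackness.
\end{proof}

\begin{lemma}\label{l:transfer}
Assume that
\begin{equation}\label{eq:norms}
 \text{$\chi$, $\|d\|$ and all $m+1$ singular values of $G$ are
 $\asymp\sqrt n$,}
\end{equation}
and let $\eta\leq\eta_0$.
\begin{description}
\item[(i)] If $\|d'-d\|\leq\eta\|d\|$ and $\Lambda'=\ker G(d',\xi,\chi)$,
then the unit vectors of $\Lambda'$ and of $\Lambda'^\perp$ are at
distance $\lesssim\eta$ from $\Lambda$ and $\Lambda^\perp$, respectively.
\item[(ii)] If $O$ is orthogonal and $\|O-\Id\|\leq\eta$, then
$O\Lambda=\ker G(d',\xi',\chi)$ for some $\xi'$ and some $d'$ with
$\|d'-d\|\lesssim\eta\|d\|$.
\end{description}
\end{lemma}

\begin{proof}
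(i) The matrix $G'=G(d',\xi,\chi)$ satisfies
$\|G'-G\|\lesssim\eta\sqrt n$, so its singular values are also
$\asymp\sqrt n$. For a unit $Y\in\Lambda'$ we get
$\dist(Y,\Lambda)\lesssim\|GY\|/\sqrt n\lesssim\eta$. A unit
$Z\in\Lambda'^\perp$ equals $(G')\transp v$ with
$\|v\|\lesssim n^{-1/2}$, and then $\|Z-G\transp v\|\lesssim\eta$.

(ii) The matrix $GO\transp$ has kernel $O\Lambda$, and its last column
$q$ satisfies $\|q-\chi e_1\|\lesssim\eta\sqrt n$. Let
$P=\Id+(\chi e_1-q)q\transp/\|q\|^2$. Then $Pq=\chi e_1$ and
$\|P-\Id\|\lesssim\eta$, so $P$ is invertible. Hence $PGO\transp$ has the
form $G(d',\xi',\chi)$, has kernel $O\Lambda$, and is at distance
$\lesssim\eta\sqrt n$ from $G$.
\end{proof}

\subsection{The conditional distribution}

By symmetry under permutations of the columns, we may fix $B$ and
condition on the event $\U_B$ that $d\in\U$ and $B(d)=B$. Put
$N=[n]\setminus B$.

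Let $\xi$ be standard normal, let $\chi$ be the norm of a Gaussian vector
in $\R^{m+1}$, and let $O_0$ be a Haar orthogonal matrix of order $m+1$,
these being independent of each other and of $d$. Before conditioning,
$\widehat G=O_0G$ is Gaussian, so $\Lambda=\ker\widehat G$ is a uniformly
distributed subspace of codimension $m+1$. Almost surely there are unique
unit vectors $X$ and $S$ with
$$
 X\in\Lambda,\quad X_N=0,\quad X_g>0,\qquad\qquad
 S\in\Lambda^\perp,\quad S_B=0,\quad S_f>0.
$$
They represent the primal and dual basic solutions for $B$. Up to a null
set, $\U_B$ is the event $\{X_B>0,\ S_N>0\}$. On this event $(X,S)$ is a
$0$-pair for $\Lambda$.

We use two symmetries. The first is the sign invariance
of~\cite[Lemmas~2 and~4]{ChC3}. Changing the signs of some of the first
$n$ columns of $G$ preserves the unconditional distribution and changes
the same signs in $X$ and $S$. Exactly one of the $2^n$ sign changes leads
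to $\U_B$. Therefore {\em a quantity that is invariant under sign changes
has the same distribution with and without conditioning}.

The second is {\em duality}. Replace $\Lambda$ by $\Lambda^\perp$ and
interchange the coordinates $f$ and $g$. This exchanges $X$ and $S$, and
it takes the conditional distribution of $\Lambda$ for $(m,B)$ to the one
for $(n-m,N)$. Our hypothesis on $m$ is symmetric, so every probabilistic
statement about $\Lambda$ has a dual statement that holds as well.

For $i\in B$ let $\pi(i)$ be the position of $X_i$ when the entries of
$X_B$ are listed in increasing order. For $j\in N$ define $\pi(j)$ in the
same way from $S_N$.

\begin{lemma}\label{l:regular}
With conditional probability at least $1-\varepsilon/4$ we have
\eqref{eq:norms},
\begin{equation}\label{eq:F}
 X_g\asymp\|X_F\|\asymp S_f\asymp\|S_F\|\asymp n^{-1/2},
\end{equation}
and, for all $i\in B$ and $j\in N$,
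\begin{equation}\label{eq:order}
 X_i\gtrsim\pi(i)\,n^{-3/2},\qquad S_j\gtrsim\pi(j)\,n^{-3/2},
\end{equation}
with $\asymp$ in place of $\gtrsim$ for the positions up to $\alpha n/2$.
\end{lemma}

\begin{proof}
By sign invariance we may drop the conditioning, replacing the entries of
$X_B$ and $S_N$ by their absolute values. The singular values of $G$ lie
within $\sqrt{m+1}+t$ of $\sqrt{n+2}$ with probability at least
$1-2\exp(-t^2/2)$. Since $\|c\|\leq\|d\|\leq2\|G\|$,
condition~\eqref{eq:norms} holds with probability tending to $1$.

The numbers $|X_i|$, $i\in B\cup F$, are jointly distributed as
$|\zeta_i|/\|\zeta\|$ with $\zeta\in\R^{m+2}$ Gaussian. This
gives~\eqref{eq:F} for $X$, with probability as close to $1$ as we wish.
Let $\Psi$ be the distribution function of $|\zeta_i|$. The order
statistics of $\Psi(|\zeta_i|)$, $i\in B$, are distributed as
$u_1/u_{m+1},\dots,u_m/u_{m+1}$, where the $u_k$ are the partial sums of a
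sequence of independent standard exponential variables. By the strong law
of large numbers, $\inf_ku_k/k>0$ and $\sup_ku_k/k<\infty$ almost surely.
So, with probability as close to $1$ as we wish, the $k$th order
statistic is $\asymp k/n$ for all $k$ and is at most $3/4$ for
$k\leq m/2$. Now $\Psi(s)\leq s$ for all $s\geq0$, and $\Psi(s)\gtrsim s$
as long as $\Psi(s)\leq3/4$. This proves~\eqref{eq:order} for $X$. The
assertions on $S$ follow by duality.
\end{proof}

Once $X$ and $S$ are given, $\widehat G$ is no longer Gaussian. The next
lemma provides a substitute.

\begin{lemma}\label{l:coupling}
On an enlarged probability space there are matrices
$H\in\R^{(m+2)\times(n+2)}$ and $\Xi\in\R^{2\times N}$, each of them
Gaussian conditionally on $\U_B$ and $\pi$, such that for all
$\Delta\perp X$,
\begin{equation}\label{eq:coupling}
 \|H\Delta\|\leq\|G\|\Big(\dist(\Delta,\Lambda)
  +\sum_{j\in N}S_j|\Delta_j|\Big)+\|\Xi\Delta_N\|.
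\end{equation}
\end{lemma}

\begin{proof}
We work before conditioning. Let $v$ be the unit vector orthogonal to the
columns of $\widehat G_B$ with $\ip v{\widehat G_f}>0$, and let
$s_j=\ip v{\widehat G_j}$ for $j\in N$. Then
$s_j=\|\widehat G\transp v\|S_j$. Thus $\U_B$ and $\pi$ are determined by
$(X,s)$.

Take, independently of each other and of $\widehat G$, a uniformly
distributed linear isometry $V:\R^{m+1}\to\R^{m+2}$, a Gaussian vector
$h\in\R^{m+2}$ and a Gaussian matrix $\Xi$. Let $u$ be a unit normal to
the range of $V$. Define
$$
 H_{B\cup F}=V\widehat G_{B\cup F}+hX_{B\cup F}\transp,\qquad
 H_j=V(\widehat G_j-s_jv)+\Xi_{1j}Vv+\Xi_{2j}u\quad(j\in N).
$$

Given $X$, restrict $V\widehat G_{B\cup F}$ to the orthogonal complement
of $X$ in $\R^{B\cup F}$. The resulting $(m+2)\times(m+1)$ matrix has a
distribution invariant under orthogonal transformations on either side.
Its singular values are those of $\widehat G_{B\cup F}$, which are
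independent of $X$ and distributed as those of an $(m+2)\times(m+1)$
Gaussian matrix. The restriction is therefore Gaussian. Adding
$hX_{B\cup F}\transp$ supplies the missing direction, so $H_{B\cup F}$ is
Gaussian and independent of $X$.

Given $\widehat G_{B\cup F}$, $V$ and $h$, the vector $s$ and the matrix
$H_N$ are Gaussian and independent. It follows that $H$ is Gaussian and
independent of $(X,s)$. The same is clear for $\Xi$.

Finally, for $\Delta\perp X$,
$$
 H\Delta=V\widehat G\Delta-\ip s{\Delta_N}Vv
  +(\Xi\Delta_N)_1Vv+(\Xi\Delta_N)_2u,
$$
and on $\U_B$ this gives~\eqref{eq:coupling}.
\end{proof}

\subsection{Gaussian estimates}

The Gaussian width of a bounded set $E$ is
$w(E)=\E\sup_{z\in E}\ip\zeta z$, with $\zeta$ Gaussian. We write
$\|\ \|_\HS$ for the Frobenius norm and $\dagger$ for the pseudoinverse.
We need four known facts on a $p\times q$ Gaussian matrix $\Gamma$. (For
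the use of Gordon's inequality in the study of conic condition numbers,
see~\cite{AL}.)

\begin{description}
\item[(G1)] (Gordon~\cite{Gordon88}.) Let $E$ be a subset of the unit
sphere and $t>0$. With probability at least $1-\exp(-t^2/2)$,
$\ \inf_{z\in E}\|\Gamma z\|\geq\sqrt{p-1}-w(E)-t$.
\item[(G2)] (Chevet's inequality~\cite{Gordon85} with Gaussian
concentration.) Let $E$ be a symmetric subset of the unit ball, $P$ a
fixed matrix and $t>0$. With probability at least $1-\exp(-t^2/2)$,
$\ \sup_{z\in E}\|P\Gamma z\|\leq\|P\|_\HS+\|P\|(w(E)+t)$.
\item[(G3)] (\cite[Proposition~10.4]{HMT}.) Let $q\geq2$, $a=p-q\geq4$
and $t\geq1$. With probability at least $1-5t^{-a}$,
$\ \|\Gamma^\dagger\|_\HS\leq4t\sqrt{q/a}$ and
$\|\Gamma^\dagger\|\leq3t\sqrt p/a$.
\item[(G4)] (Szarek~\cite{Szarek}; see also \cite[Theorem~1.6]{Wei}.) Let
$p=q$ and $r\leq q/2$. The $r$th smallest singular value of $\Gamma$ is
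$\Oh(r/\sqrt q)$, except with probability exponentially small in $r$,
uniformly in $q$.
\end{description}

For $z\in\R^N$ put $|z|_*=\sum_{j\in N}\pi(j)|z_j|$.
By~\eqref{eq:order},
\begin{equation}\label{eq:star}
 |z|_*\lesssim n^{3/2}\sum_{j\in N}S_j|z_j|.
\end{equation}
Fix a positive integer $r\leq\alpha n/2$ and let $\gamma=300^{-5}$. Define
\begin{align*}
 E_0&=\{z\in\R^N:\ \|z\|\leq1,\ |z|_*\leq\gamma r^{3/2}\},\\
 E_\ell&=\{z\in\R^N:\ \|z\|\leq1,\ |z|_*\leq\gamma r^{5/2}/\ell,\
  |\supp z|\leq\ell\}\qquad(1\leq\ell\leq r).
\end{align*}
We bound their widths by soft thresholding, a standard device in sparse
recovery (see, e.g.,~\cite{CRPW}).

\begin{lemma}\label{l:width}
For $0\leq\ell\leq r$ we have $w(E_\ell)\leq\sqrt r/100$.
\end{lemma}

\begin{proof}
For $h>0$ let $u_j=\max\{|\zeta_j|-\pi(j)/h,\,0\}$. Comparing sums with
integrals gives
$$
 \E\sum_ju_j^2\leq\tfrac h3\,\E|\zeta_1|^3\leq h,\qquad
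 \E\sum_ju_j^4\leq\tfrac h5\,\E|\zeta_1|^5\leq2h.
$$
We have $\ip\zeta z\leq|z|_*/h+\sum_ju_j|z_j|$. For $\|z\|\leq1$ the last
sum is at most $(\sum_ju_j^2)^{1/2}$, and it is at most
$(\ell\sum_ju_j^4)^{1/4}$ if $|\supp z|\leq\ell$. The choice
$h=\gamma^{2/3}r$ gives $w(E_0)\leq2\gamma^{1/3}\sqrt r$. The choice
$h=\gamma^{4/5}r^2/\ell$ gives $w(E_\ell)\leq3\gamma^{1/5}\sqrt r$.
\end{proof}

We next eliminate all but the $r$ smallest basic variables. What remains
is a Gaussian system with about $r$ rows, whose fluctuations depend on $r$
and not on $n$. Let
$$
 I=\{i\in B:\pi(i)\leq r\},\qquad R=B\setminus I,\qquad T=I\cup F\cup N.
$$
Let $Q$ be a matrix with $r+2$ orthonormal rows, chosen as a function of
$H_R$, such that $QH_R=0$. Let $\Omega$ be the diagonal matrix with
entries $r/\pi(i)$, $i\in R$. Finally, put
$$
 E'=\{z\in\R^T:\|z\|\leq1,\ z_N\in E_0\},\qquad
 \psi(P)=\sqrt r\,\|P\|+\sup_{z\in E'}\|PH_Tz\|.
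$$

\begin{lemma}\label{l:events}
There is a constant $r_0$ such that, with conditional probability at least
$1-\varepsilon/4$, the following hold for all integers
$r\in[r_0,\alpha n/2]$ and $\ell\in[0,r]$.
\begin{description}
\item[(a)] $\|QH_I\|\leq3\sqrt r$, and $\|\Xi z\|\leq\sqrt r/20$ for all
$z\in E_\ell$.
\item[(b)] $\|QH_Tz\|\geq\sqrt r/4$ for all unit $z\in\R^T$ with
$z_I\geq0$ and $z_N\in E_\ell$.
\item[(c)] $\psi(H_R^\dagger)\lesssim\sqrt{n/r}$ and
$\psi(\Omega H_R^\dagger)\lesssim1$.
\item[(d)] There is a matrix $Q'$ with $r$ orthonormal rows such that
$\|Q'H_{B\cup F}\|\lesssim r/\sqrt n$, and $\|Q'H_Nz\|\geq\sqrt r/4$ for
all unit $z\in E_0$.
\end{description}
\end{lemma}

\begin{proof}
Condition on $\U_B$ and $\pi$. We show that for given $r$ and $\ell$ each
assertion fails with probability exponentially small in $r$. The lemma
then follows by summing over $\ell\leq r$ and $r\geq r_0$, for a large
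integer $r_0$.

The matrix $QH_T$ is Gaussian, so (a) follows from (G2) and
Lemma~\ref{l:width}. For $z$ as in (b), and with $\zeta_I^+$ the positive
part of $\zeta_I$,
$$
 \ip\zeta z\leq\big(\|\zeta_I^+\|^2+\|\zeta_F\|^2\big)^{1/2}
 +\ip{\zeta_N}{z_N}.
$$
These vectors thus form a set of width at most
$\sqrt{r/2+2}+\sqrt r/100$, which is below $0.74\sqrt r$ for $r\geq100$.
Now (G1) with $t=\sqrt r/100$ gives (b).

We have $w(E')\lesssim\sqrt r$. Hence (G2), applied conditionally on $H_R$
with $t=\sqrt r$, gives $\psi(P)\lesssim\|P\|_\HS+\sqrt r\|P\|$ for both
matrices $P$ in (c). For $P=H_R^\dagger$ we conclude by (G3) with $a=r+2$
and $t=2$.

For $P=\Omega H_R^\dagger$ and $j\geq0$, let $R_j$ consist of the first
$q_j=\min\{2^jr,m-r\}$ elements of $R$ in the order $\pi$. Let $P_j$
consist of the rows of $H_R^\dagger$ indexed by $R_j$. Then $P_j$ is the
pseudoinverse of the projection of $H_{R_j}$ onto the orthogonal
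complement of the columns of $H_{R\setminus R_j}$. In an orthonormal basis
of this complement, the projection is a $(q_j+r+2)\times q_j$ Gaussian
matrix. By (G3) with $t=2^{1+j/4}$,
$$
 \|P_j\|_\HS+\sqrt r\,\|P_j\|\lesssim2^{3j/4}\qquad\text{for all }j\geq0,
$$
except with probability $\Oh(2^{-r})$. The entries of $\Omega$ are at most
$1$ on $R_0$ and at most $2^{1-j}$ on $R_j\setminus R_{j-1}$. Therefore
$\|P\|_\HS+\sqrt r\|P\|\lesssim\sum_j2^{-j}2^{3j/4}\lesssim1$, which
completes (c).

For (d), take as rows of $Q'$ the left singular vectors of the square
matrix $H_{B\cup F}$ that belong to its $r$ smallest singular values. The
first bound is (G4). The second is (G1) for the Gaussian matrix $Q'H_N$.
\end{proof}

\subsection{Nearly optimal vectors}

For a unit vector $Y\in\R^{n+2}$ with $Y_{[n]}\geq0$ we use the notation
\begin{equation}\label{eq:notation}
 t=\ip XY,\qquad\Delta=Y-tX,\qquad e=\dist(Y,\Lambda),\qquad
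 \kappa=\ip SY_{[n]}\geq0.
\end{equation}
Here $e$ measures infeasibility and $\kappa$ measures excess cost. The
next lemma bounds $\Delta$ in terms of these two numbers and of a scale
$\delta$ that we are free to choose.

\begin{lemma}\label{l:rigid}
Assume the conclusions of Lemmas~\ref{l:regular} and~\ref{l:events}. Let
$\delta\in[r_0/n,\alpha/2]$, let $Y$ be as above, and put
$D=\delta+e/\delta+\kappa/\delta^2$.
\begin{description}
\item[(i)] We have
$$
 \|\Delta\|\lesssim D,\qquad\|\Delta_F\|\lesssim\sqrt\delta\,D,\qquad
 t^2\,|\{i\in B:Y_i=0\}|\lesssim nD^2/\delta.
$$
\item[(ii)] With $\ell=|\supp Y_N|$,
$$
 \|\Delta_F\|\lesssim\delta^{3/2}+\frac{e+\kappa}{\sqrt\delta}
 +\frac{\ell\kappa}{n\delta^{5/2}}.
$$
\item[(iii)] Every $W\in\Lambda$ with $\|W\|\leq1$ satisfies
$\|W_N\|\lesssim\sqrt\delta+\delta^{-3/2}\sum_{j\in N}S_j|W_j|$.
\end{description}
\end{lemma}

\begin{proof}
Take $r=\lfloor\delta n\rfloor$. By Lemma~\ref{l:regular},
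$\|X_I\|\lesssim\delta^{3/2}$. Let $z=\Delta_T+tX_I$. Then
$z_I=Y_I\geq0$, $z_F=\Delta_F$, $z_N=Y_N=\Delta_N$, and
$$
 QH_Tz=QH\Delta+tQH_IX_I.
$$

Suppose first that $z_N\in\|z\|E_j$ for some $j\in[0,r]$. By (a), (b)
and~\eqref{eq:coupling},
$$
 \tfrac14\sqrt r\,\|z\|\leq\|G\|(e+\kappa)+\tfrac1{20}\sqrt r\,\|z\|
 +3\sqrt r\,\|X_I\|.
$$
Hence $\|z\|\lesssim\delta^{3/2}+(e+\kappa)/\sqrt\delta$.

Suppose now that there is no such $j$. Then
$|Y_N|_*>\gamma r^{3/2}\|z\|$. We also have
$\ell\,|Y_N|_*>\gamma r^{5/2}\|z\|$: for $\ell\leq r$ this holds by the
definition of $E_\ell$, and for $\ell>r$ it follows from the previous
inequality. By~\eqref{eq:star},
$$
 \|z\|\lesssim\min\Big\{\frac\kappa{\delta^{3/2}},\
 \frac{\ell\kappa}{n\delta^{5/2}}\Big\}.
$$

The two cases together prove (ii). They also give
$\|z\|\lesssim\sqrt\delta D$, and with it the second bound in (i).

We now have $\|\Delta_T\|\lesssim\sqrt\delta D$ and,
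by~\eqref{eq:star}, $|\Delta_N|_*\lesssim r^{3/2}\sqrt\delta D$. So
$\Delta_T\in\sigma E'$ for some $\sigma\asymp\sqrt\delta D$.
By~\eqref{eq:coupling} and (a),
$$
 \|H\Delta\|\lesssim\sqrt n\,\delta D+\sqrt r\,\sigma
 \lesssim\sqrt r\,\sigma.
$$
Since $\Delta_R=H_R^\dagger(H\Delta-H_T\Delta_T)$, assertion (c) yields
$$
 \|\Delta_R\|\lesssim\sigma\,\psi(H_R^\dagger)\lesssim D,\qquad
 \|\Omega\Delta_R\|\lesssim\sigma\,\psi(\Omega H_R^\dagger)
 \lesssim\sqrt\delta\,D.
$$
The first estimate gives $\|\Delta\|\lesssim D$. If $i\in R$ and $Y_i=0$,
then $\Delta_i=-tX_i$, and~\eqref{eq:order} gives
$|(\Omega\Delta_R)_i|\gtrsim|t|\,rn^{-3/2}$. By the second estimate, $t^2$
times the number of such $i$ is
$\lesssim\delta D^2n^3/r^2\lesssim nD^2/\delta$. As
$|I|\leq n\delta\leq nD^2/\delta$, the proof of (i) is complete.

For (iii) we may assume $W\perp X$, because $X\in\Lambda$ and $X_N=0$. If
$W_N\notin\|W_N\|E_0$, the claim follows from~\eqref{eq:star}. Otherwise
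(d), (a) and~\eqref{eq:coupling} give
$$
 \tfrac14\sqrt r\,\|W_N\|\leq\|Q'H_{B\cup F}\|+\|HW\|
 \leq\Oh\Big(\frac r{\sqrt n}\Big)+\|G\|\sum_{j\in N}S_j|W_j|
 +\tfrac1{20}\sqrt r\,\|W_N\|,
$$
and the claim follows again.
\end{proof}

The conclusion of Lemma~\ref{l:rigid} is a property of $\Lambda$ alone,
and it has conditional probability at least $1-\varepsilon/2$. So has its
dual.

\medskip
\noindent{\bf Note:\ } Until the end of the proof of
Theorem~\ref{th:main} we assume the conclusions of Lemma~\ref{l:regular},
of Lemma~\ref{l:rigid}, and of the dual of Lemma~\ref{l:rigid}. They hold
together with conditional probability at least $1-\varepsilon$. The rest
of the argument is deterministic.

\subsection{Upper bounds}

\begin{lemma}\label{l:coarse}
Let $n^{-2}\leq\eta\leq\eta_0$, and let $Y$ be a unit vector with
$Y_{[n]}\geq0$ and $\dist(Y,\Lambda)\leq\eta$. Then $t\geq1/2$. If
moreover $\eta\leq\eta_1/n$ and $\ip SY_F\geq0$, then $Y_g\geq X_g/4$. The
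dual statements hold as well.
\end{lemma}

\begin{proof}
Since $S\perp\Lambda$,
\begin{equation}\label{eq:SY}
 \kappa+\ip SY_F=\ip SY\leq\eta.
\end{equation}
Thus $\kappa\leq\eta+\|S_F\|$. Apply Lemma~\ref{l:rigid}(i) with $\delta$
a small constant. For $\eta_0$ small and $n$ large it gives
$\|\Delta\|\leq1/4$, and so $|t|\geq3/4$. A negative $t$ would imply
$\|\Delta_B\|\geq|t|\,\|X_B\|>1/4$, since $Y_B\geq0$. Hence $t\geq3/4$.

If $\ip SY_F\geq0$, then $\kappa\leq\eta$. Lemma~\ref{l:rigid}(i) with
$\delta=\eta^{1/3}$ now gives
$\|\Delta_F\|\lesssim\sqrt\eta\leq\sqrt{\eta_1/n}$. For small $\eta_1$,
\eqref{eq:F} shows that $Y_g=tX_g+\Delta_g\geq X_g/4$.
\end{proof}

\begin{lemma}\label{l:feasible}
We have $C(d)\lesssim n$.
\end{lemma}

\begin{proof}
Let $d'=(A',b',c')$, with $\|d'-d\|$ at most a small constant times
$\|d\|/n$. Suppose the dual program of $d'$ is infeasible. By Farkas'
lemma there is $x\geq0$ with $A'x=0$ and $\ip{c'}x<0$. Normalizing
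$(x,0,-\ip{c'}x/\chi)$ we obtain a unit vector $Y\in\ker G(d',\xi,\chi)$
with $Y_{[n]}\geq0$, $Y_g=0$ and $\ip SY_F=S_fY_f>0$. By
Lemma~\ref{l:transfer}(i), $\dist(Y,\Lambda)\leq\eta_1/n$. This
contradicts Lemma~\ref{l:coarse}.

If the primal program is infeasible, there is $y$ with
$(A')\transp y\geq0$ and $\ip{b'}y<0$. The vector
$((A')\transp y,-\ip{b'}y,0)$ lies in the row space of $G(d',\xi,\chi)$
and contradicts the dual statement of Lemma~\ref{l:coarse} in the same
way.
\end{proof}

The next lemma is the central step. The minimum in the definition of
$\Phi_n$ arises from two different bounds for the contribution of the
coordinates in $F$.

\begin{lemma}\label{l:upper}
Let $n^{-2}\leq\eta\leq\eta_0$ and $\varphi=\Phi_n(\eta)/n$. Every
$\eta$-pair $(Y,Z)$ for $\Lambda$ satisfies
$$
 \kappa\lesssim\varphi^3,\qquad\|\Delta_F\|\lesssim\varphi^{3/2},\qquad
 |\{i\in B:Y_i=0\}|\lesssim n\varphi.
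$$
\end{lemma}

\begin{proof}
Dually to~\eqref{eq:notation}, put $t'=\ip SZ$, $\Delta'=Z-t'S$ and
$\kappa'=\ip XZ_{[n]}$. By Lemma~\ref{l:coarse}, $t,t'\geq1/2$.
Complementarity gives $\ip\Delta{\Delta'}_{[n]}=-t'\kappa-t\kappa'$. The
projection of $\Delta$ on $\Lambda^\perp$ and that of $\Delta'$ on
$\Lambda$ have norm at most $\eta$, so
$|\ip\Delta{\Delta'}|\leq\eta(\|\Delta\|+\|\Delta'\|)$. Therefore
\begin{equation}\label{eq:gap}
 \tfrac12(\kappa+\kappa')\leq\eta\,(\|\Delta\|+\|\Delta'\|)
 +|\ip\Delta{\Delta'}_F|.
\end{equation}

{\em Step 1.} Suppose we know, for some $\mu\leq n^{-1/2}$, that
\begin{equation}\label{eq:mu}
 |\ip\Delta{\Delta'}_F|\lesssim\mu\,(\|\Delta_F\|+\|\Delta'_F\|).
\end{equation}
Put $\varphi_\mu=\sqrt\eta+\mu^{2/3}$, $\delta=L_1\varphi_\mu$ and
$D=\delta+\eta/\delta+(\kappa+\kappa')/\delta^2$. For any constant
$L_1\geq r_0$ we have $\delta\in[r_0/n,\alpha/2]$, provided $\eta_0$ is
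then taken small and $n$ large. Inserting Lemma~\ref{l:rigid}(i) and its
dual into~\eqref{eq:gap} gives
$$
 \kappa+\kappa'\lesssim(\eta+\mu\sqrt\delta)\,D
 \leq2L_1^{-3/2}\delta^2D,
$$
with an implied constant independent of $L_1$. Choose $L_1$ so large that
$(\kappa+\kappa')/\delta^2\leq D/2$. Then
$D\leq2(\delta+\eta/\delta)\leq4\delta$, and Lemma~\ref{l:rigid}(i) and
its dual yield
\begin{equation}\label{eq:concl}
 \kappa\lesssim\varphi_\mu^3,\qquad
 \|\Delta_F\|+\|\Delta'_F\|\lesssim\varphi_\mu^{3/2},\qquad
 |\{i\in B:Y_i=0\}|\lesssim n\varphi_\mu.
\end{equation}
For $\mu=n^{-1/2}\min\{1,n\eta\}$ we have $\varphi_\mu=\varphi$. It thus
suffices to prove~\eqref{eq:mu} for this value of $\mu$.

{\em Step 2.} Since $\ip XS_F=0$, we may write
$$
 \lambda=\ip SY_F=\ip S\Delta_F,\qquad
 \lambda'=\ip XZ_F=\ip X{\Delta'}_F.
$$
From $\ip YZ_F=0$ we get $\ip\Delta{\Delta'}_F=-t'\lambda-t\lambda'$.
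By~\eqref{eq:F}, this proves~\eqref{eq:mu} with $\mu=n^{-1/2}$. The lemma
follows if $\eta\geq\eta_1/n$.

{\em Step 3.} Let $\eta\leq\eta_1/n$. By Step 2, \eqref{eq:concl} holds
with $\mu=n^{-1/2}$, and here $\varphi_\mu\lesssim n^{-1/3}$. Together
with~\eqref{eq:F}, this shows that $Y_g,Z_f\lesssim n^{-1/2}$.

The relations $\ip XS_F=\ip YZ_F=0$ in the plane $\R^F$ mean that, for
some reals $a$ and $a'$,
$$
 X_F=X_g(1,-a),\quad S_F=S_f(a,1),\quad
 Y_F=Y_g(1,-a'),\quad Z_F=Z_f(a',1).
$$
Hence $\lambda=S_fY_g(a-a')$ and $\lambda'=X_gZ_f(a'-a)$, so one of these
two numbers is nonnegative. By duality we may assume that
$\lambda\geq0$. Then $\lambda\leq\eta$ by~\eqref{eq:SY}, and
$Y_g\gtrsim n^{-1/2}$ by Lemma~\ref{l:coarse}. It follows that
$$
 |\lambda'|=\lambda\,\frac{X_gZ_f}{S_fY_g}\lesssim\eta.
$$
Expanding in the orthogonal basis $X_F,S_F$ of $\R^F$, we obtain
$$
 |\ip\Delta{\Delta'}_F|\leq\frac{\|\Delta_F\|\,|\lambda'|}{\|X_F\|}
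 +\frac{|\lambda|\,\|\Delta'_F\|}{\|S_F\|}
 \lesssim\eta\sqrt n\,(\|\Delta_F\|+\|\Delta'_F\|).
$$
This is~\eqref{eq:mu} with $\mu=\eta\sqrt n$, as required.
\end{proof}

\subsection{Two extremal perturbations}

The first perturbation rotates $\Lambda$ in the plane spanned by $X$ and
$S$.

\begin{lemma}\label{l:rotate}
We have $C(d)\gtrsim n$. Moreover, for every
$\theta\in[L_2n^{-2},\eta_2/n]$ there is a triple $d_\theta$, with
$\|d_\theta-d\|\lesssim\theta\|d\|$, which has an optimal basis $B'$
satisfying $|B\setminus B'|\gtrsim(n^2\theta)^{2/3}$.
\end{lemma}

\begin{proof}
For $n^{-2}\leq\theta\leq n^{-2/3}$, let $O_\theta$ be the rotation in the
plane of $X$ and $S$ with $O_\theta S=S\cos\theta+X\sin\theta$. Then
$\|O_\theta-\Id\|\leq\theta$. Let $d_\theta$ be the triple that
Lemma~\ref{l:transfer}(ii) associates with $O_\theta\Lambda$.

Suppose $d_\theta$ is feasible. By Lemma~\ref{l:pairs}, any pair of its
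optimizers gives a $0$-pair $(Y,Z)$ for $O_\theta\Lambda$, and this is a
$\theta$-pair for $\Lambda$. Since $Y\perp O_\theta S$ and $t\geq1/2$,
$$
 \ip S\Delta_F=\ip SY-\kappa=-t\tan\theta-\kappa\leq-\theta/2.
$$
By~\eqref{eq:F},
\begin{equation}\label{eq:forced}
 \|\Delta_F\|\gtrsim\mu:=\theta\sqrt n.
\end{equation}
On the other hand, Lemma~\ref{l:upper} gives
$\|\Delta_F\|\lesssim n^{-1/2}$ in this range of $\theta$. So $d_\theta$
is not feasible when $\theta$ is a large constant multiple of $1/n$. This
proves $C(d)\gtrsim n$.

Now let $\theta\in[L_2n^{-2},\eta_2/n]$. By Lemma~\ref{l:feasible}, all
triples in a neighborhood of $d_\theta$ are feasible. In particular the
constraint matrix of $d_\theta$ has rank $m$, and $d_\theta$ has an
optimal basis $B'$. Take for $(Y,Z)$ the pair given by its basic
solutions. Then
$$
 \ell=|\supp Y_N|\leq|B'\setminus B|=|B\setminus B'|.
$$
Here $\Phi_n(\theta)/n\asymp\mu^{2/3}$, so Lemma~\ref{l:upper} gives
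$\kappa\lesssim\mu^2\leq\theta$. Apply Lemma~\ref{l:rigid}(ii) with
$\delta=\beta\mu^{2/3}$, where $\beta\in(0,1)$ is a constant to be chosen.
With~\eqref{eq:forced} we obtain
$$
 \mu\lesssim\beta^{3/2}\mu+\frac\mu{\sqrt{n\delta}}
 +\frac{\ell\mu^2}{n\delta^{5/2}},\qquad\text{where}\quad
 n\delta=\beta(n^2\theta)^{2/3}\geq\beta L_2^{2/3}.
$$
Choose first $\beta$ small and then $L_2$ large. Then $\delta$ lies in the
range allowed in Lemma~\ref{l:rigid}, and the first two terms on the right
can be absorbed into the left side. What remains is
$\ell\gtrsim n\delta^{5/2}/\mu\asymp(n^2\theta)^{2/3}$.
\end{proof}

The second perturbation annihilates the $k$ smallest basic variables and
the $k$ smallest dual slacks.

\begin{lemma}\label{l:degenerate}
For every integer $k\in[1,\eta_3n]$ there is a triple $d'$, with
$\|d'-d\|\lesssim(k/n)^2\|d\|$, which has an optimal basis $B'$ satisfying
$|B\setminus B'|=k$.
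\end{lemma}

\begin{proof}
Let $I\subset B$ and $J\subset N$ consist of the indices with $\pi\leq k$,
and let $R=B\setminus I$. Consider the polyhedron
$$
 \mathcal Y=\{Y\in\R^{n+2}:\ Y_F=X_F,\ \ Y_{I\cup N}=0,\ \
 Y_R\geq X_R/2\}.
$$
Its projection on $\Lambda^\perp$ is closed, so
$\omega=\min_{Y\in\mathcal Y}\dist(Y,\Lambda)$ is attained. We claim that
$\omega\lesssim(k/n)^2$.

Assume $\omega>0$. By separation there is a unit vector
$W\in\Lambda^\perp$ with $\ip WY\geq\omega$ for all $Y\in\mathcal Y$. This
forces $W_R\geq0$. Put
$$
 a_1=\sum_{i\in I}X_i|W_i|,\qquad a_2=\sum_{i\in R}X_iW_i\geq0.
$$
Taking $Y=X_F+X_R/2$ and using $\ip WX=0$, we find
$$
 \omega\leq-\ip WX_I-a_2/2\leq a_1-a_2/2.
$$
Thus $\omega\leq a_1$ and $a_2\leq2a_1$. The dual of
Lemma~\ref{l:rigid}(iii), with $\delta=L_3k/n$, gives
$$
 a_1\leq\|X_I\|\,\|W_B\|
 \lesssim\Big(\frac kn\Big)^{3/2}\big(\sqrt\delta+3a_1\delta^{-3/2}\big)
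 =\sqrt{L_3}\,\Big(\frac kn\Big)^2+3L_3^{-3/2}a_1.
$$
Take $L_3\geq r_0$ large enough to absorb the last term, and then
$\eta_3\leq\alpha/(2L_3)$. The claim follows.

For small $\eta_3$, every vector of $\mathcal Y$ has norm at least
$\|X_R\|/2\geq1/4$. Normalizing a minimizer, we get a unit vector $Y$ with
$\dist(Y,\Lambda)\lesssim(k/n)^2$. Its part $Y_{[n]}$ is nonnegative and
supported on $B\setminus I$, and $Y_F$ is a positive multiple of $X_F$.
Dually, we get a unit vector $Z$ with
$\dist(Z,\Lambda^\perp)\lesssim(k/n)^2$. Its part $Z_{[n]}$ is nonnegative
and supported on $N\setminus J$, and $Z_F$ is a positive multiple of
$S_F$. In particular, $\ip YZ_{[n]}=\ip YZ_F=0$.

Let $Y^0$ and $Z^0$ be the normalized projections of $Y$ on $\Lambda$ and
of $Z$ on $\Lambda^\perp$. A plane rotation takes $Y^0$ to $Y$. A second
one, fixing $Y$, takes the image of $Z^0$ to $Z$. Their product $O$
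satisfies $\|O-\Id\|\lesssim(k/n)^2$, and $(Y,Z)$ is a $0$-pair for
$O\Lambda$. By Lemmas~\ref{l:transfer}(ii) and~\ref{l:pairs}, there is a
triple $d'=(A',b',c')$ at distance $\lesssim(k/n)^2\|d\|$ from $d$, with
optimizers $x'$ and $y'$ such that $x'$ is supported on $B\setminus I$ and
$s'=c'-(A')\transp y'$ is supported on $N\setminus J$.

Let $B'=(B\setminus I)\cup J$. If $A'_{B'}$ is singular, make it
invertible by an arbitrarily small change of $A'$, and reset $b'=A'x'$ and
$c'=(A')\transp y'+s'$. Since $x'$ vanishes outside $B'$ and $s'$ vanishes
on $B'$, the set $B'$ is an optimal basis of $d'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemmas~\ref{l:feasible} and~\ref{l:rotate} give $C(d)\asymp n$. Let
$\eta\in[Ln^{-2},1]$.

If $\eta$ exceeds a small constant, the upper bound is trivial, because
$\nu(d,\eta)\leq n$. Otherwise, let $B'$ be an optimal basis of a triple
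$d'$ with $\|d'-d\|\leq\eta\|d\|$. By Lemmas~\ref{l:pairs}
and~\ref{l:transfer}(i), its basic solutions give an $\eta'$-pair $(Y,Z)$
for $\Lambda$ with $\eta\leq\eta'\lesssim\eta$, and $Y_i=0$ for
$i\in B\setminus B'$. Lemma~\ref{l:upper} gives
$|B\setminus B'|\lesssim\Phi_n(\eta')\lesssim\Phi_n(\eta)$.

For the lower bound, let $L_4$ exceed the implied constants in the
distance bounds of Lemmas~\ref{l:rotate} and~\ref{l:degenerate}. Apply
these lemmas with
$$
 \theta=\min\{\eta/L_4,\ \eta_2/n\}\qquad\text{and}\qquad
 k=\big\lfloor n\min\{\sqrt{\eta/L_4},\ \eta_3\}\big\rfloor.
$$
Both choices are admissible when $L$ is large. The first gives
$\nu(d,\eta)\gtrsim n^{2/3}\min\{1,n\eta\}^{2/3}$ and the second gives
$\nu(d,\eta)\gtrsim n\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Every $m$-subset of $[n]$ is an optimal basis of triples of arbitrarily
small norm, so $\K_k(d)\geq1$. By~\cite[Theorem~2]{ChC1}, $\varrho(d)$ is
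the least of the smallest singular values of $n+1$ matrices. These are the
$m\times m$ submatrices of $(A_B,b)$ and the $(m+1)\times(m+1)$
submatrices of $(A\transp,c)\transp$ that contain $A_B$. Along a segment
from $d$ on which none of them becomes singular, $B$ remains the only
optimal basis, by Cramer's rule. Hence $\K_k(d)\leq\K(d)$.

The smallest singular value of a Gaussian matrix of order $q$ is at most
$s$ with probability at most $2.35\,s\sqrt q$~\cite{SST}. By sign
invariance and a union bound,
\begin{equation}\label{eq:tail}
 \Prob\{\varrho(d)\leq s\mid d\in\U\}\leq2.35\,(n+1)^{3/2}s.
\end{equation}
So, outside a further event of probability $\varepsilon$, we have
$\K(d)\lesssim n^2$.

(i) Let $k\leq n^{2/3}/L'$ and $\eta=\beta k^{3/2}/n^2$. If $\beta$ is a
large constant, and $L'$ is so large that $\eta\leq1/n$, then
Theorem~\ref{th:main} gives $\nu(d,\eta)\geq k$. If $\beta$ is a small
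constant, it gives $\nu(d,\eta)<k$ unless $\eta<Ln^{-2}$. In that case
$k\lesssim1$, and we use $\K_k(d)\leq\K(d)\lesssim n^2$ instead.

Let $k\geq L'n^{2/3}$ and $\eta=\beta k^2/n^2$. For small $\beta$ and
large $L'$ we get $\nu(d,\eta)\leq L(\sqrt\beta\,k+n^{2/3})<k$. For
$\beta=L^2$ we get $\nu(d,\eta)\geq k$ unless $\eta>1$. In that case
$k\gtrsim n$, and we use $\K_k(d)\geq1$ instead.

(ii) Since $\varepsilon$ is arbitrary, (i) shows that $\ln\K_k(d)/\ln n$
converges in probability to the stated limit. By sign invariance,
$\E(\|d\|\mid d\in\U)=\Oh(\sqrt n)$. Together with~\eqref{eq:tail} and
Markov's inequality, this gives
$\Prob\{\K(d)\geq n^2u^2\mid d\in\U\}=\Oh(1/u)$ for $u\geq1$. As
$0\leq\ln\K_k(d)\leq\ln\K(d)$, the variables $\ln\K_k(d)/\ln n$ are
uniformly integrable, and their expectations converge to the same limit.
\end{proof}

\end{document}
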